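# On the Supremum of Coverage Probability of Percentile Bootstrap Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The percentile bootstrap interval for a mean is known to fail at its least favorable population. We ask how it performs at its most favorable one. For every sample size and every population without an atom at the target, the interval of nominal level $1-\alpha$ is shown to miss with probability at least $\alpha[1-\{3+o(1)\}/\log(1/\alpha)]$ as $\alpha\to0$. The remainder is uniform, no moment or smoothness condition is needed, and the constant 3 is attained by a fair coin. We also find the smallest sample size at which any such population reaches the nominal level: it is asymptotic to $\log^3(1/\alpha)/18$. The upper bounds on coverage extend to finitely many bootstrap samples and to medians, quantiles and ratios.

## 1 Introduction

The bootstrap of Efron (1979) leads to a simple confidence interval whose endpoints are two percentiles of the resampled estimates. Its reliability is usually summarized by the infimum of coverage probability. For a mean over all populations this infimum is zero (Bahadur and Savage, 1956), and it is zero even for a proportion (Wang, 2013). Wang, Yu and Zhang (2024) derived the whole coverage function for a fixed sample size $n$. Their results suggest a defect that is not confined to a few bad populations. In their Table 2, for example, only one bootstrap entry exceeds the nominal level.

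This leads to the opposite extremal question. If the population and the sample size are both chosen to favor the percentile interval, how large can its coverage probability be? For the $t$-interval at the usual levels the answer is one, since very heavy tails make that interval conservative. We show that for the percentile interval the answer is $1-\alpha+o(\alpha)$, and we determine the next term.

Earlier work does not address this supremum. The Edgeworth expansions of Hall (1988) describe the coverage for a fixed smooth population and a fixed $\alpha$ as $n\to\infty$. Results on relative errors in the tail, such as Jing, Feuerverger and Robinson (1994) and Wood (2000), also fix the population. Hesterberg (2015) documents the narrowness of the interval in small samples. The finite-sample bounds of Paul and Kuchibhotla (2026) contain a distance that depends on the population.

The only distribution-free upper bound that we know is $1-2^{1-n}$. It holds because the interval lies within the range of the data; see Wang, Yu and Zhang (2024, Section 5.2) for the normal case and Tsao (2004) for empirical likelihood. It rules out nominal coverage when $n<\log_2(2/\alpha)$ and says little for larger $n$. Our bound holds for all $n$, and it shows that the correct threshold is of order $\log^3(1/\alpha)$.

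Section 2 reduces the problem to two tail probabilities. Section 3 states the main results for a mean. Section 4 shows that a proportion is the extremal case, and Section 5 treats the median and other estimators. Section 6 discusses the scope of the results. The proofs are collected in the Appendix.

## 2 A general expression for the coverage probability of a percentile bootstrap interval

Let $\underline y=\{y_1,\dots,y_n\}$ be an i.i.d. sample from a distribution $F$, and let $\theta$ be a real number. Let $\bar y^B$ be the mean of $n$ draws with replacement from $\underline y$, and put
$$H_+=P(\bar y^B\le\theta\mid\underline y),\qquad H_-=P(\bar y^B\ge\theta\mid\underline y).$$
For $0<a<2$ define
$$M(a)=P(H_+<a/2)+P(H_-<a/2).$$

### 2.1 The interval based on the full bootstrap distribution

Let $C_\infty$ be the set of $\theta$ for which both $H_+$ and $H_-$ are at least $\alpha/2$. It is the closed interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\bar y^B$, with the widest choice made when these are not unique. Since $H_++H_-\ge1$,
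$$Cover_{C_\infty}(F,\theta)=1-M(\alpha).\tag{1}$$

### 2.2 The interval based on $m$ bootstrap samples

Let $u_{(1)}\le\dots\le u_{(m)}$ be the ordered means of $m$ bootstrap samples. As in Wang, Yu and Zhang (2024), let
$$C_{pe}=[u_{(m_l)},u_{(m_u)}],\qquad m_l=[m\alpha/2]+1,\qquad m_u=m+1-m_l,$$
where $[\cdot]$ is the integer part. Let $U\sim Beta(m_l,m_u)$ be independent of $\underline y$. Given $\underline y$, the events $u_{(m_l)}>\theta$ and $u_{(m_u)}<\theta$ have the same probabilities as $U>H_+$ and $U>H_-$, respectively. Their formula (8), which is related to Hall (1986), can therefore be written as
$$Cover_{C_{pe}}(F,\theta)=1-E\,M(2U).\tag{2}$$
Put $\alpha_m=E(2U)=2m_l/(m+1)$. Then $1-\alpha_m=(m_u-m_l)/(m+1)$, which they showed to be the coverage of the parametric bootstrap interval for a normal mean with known variance.

**Definition 1.** A pair $(F,\theta)$ is *regular* if $P(y_1=\theta)=0$. For a given $n$, the *supremum of coverage probability* $SCP_C(n)$ of an interval $C$ is the supremum of $Cover_C(F,\theta)$ over all regular pairs.

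Some such restriction is necessary, because a population concentrated at $\theta$ has coverage one. Regularity holds for every continuous $F$, and for $Bino(1,p)$ with $\theta=p\in(0,1)$. We do not require $\theta$ to be the mean of $F$, or the mean to exist.

## 3 The supremum of coverage probability of the interval based on the sample mean

Let $z=z_{\alpha/2}$ be the upper $\alpha/2$ point of $N(0,1)$, so that $z^2\sim2\log(1/\alpha)$. Define
$$\kappa(\nu)=\max_{\eta\ge2/\sqrt\nu}\Big(\eta-\frac{\eta^2}{24}\Big)=\begin{cases}\dfrac{2}{\sqrt\nu}-\dfrac1{6\nu}&\text{if }0<\nu\le1/36,\\[2mm]6&\text{if }1/36\le\nu\le\infty.\end{cases}$$

**Theorem 1.** *Fix $\nu\in(0,\infty]$. As $\alpha\to0$,*
$$\sup_{n\le\nu z^6}SCP_{C_\infty}(n)=1-\alpha+\{\kappa(\nu)+o(1)\}\frac{\alpha}{z^2}.\tag{3}$$

The case $\nu=\infty$ answers the question in the Introduction:
$$\sup_{n\ge1}SCP_{C_\infty}(n)=1-\alpha+\{3+o(1)\}\frac{\alpha}{\log(1/\alpha)}.\tag{4}$$
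The function $\kappa$ is negative for $\nu<1/144$ and positive for $\nu>1/144$. Hence the smallest $n$ at which some regular pair has coverage at least $1-\alpha$ satisfies
$$n^*(\alpha)\sim\frac{z^6}{144}\sim\frac{\log^3(1/\alpha)}{18}.\tag{5}$$
Below this sample size the interval undercovers at every regular pair.

The proof shows that either $M(\alpha)>2\alpha$, or there is a number $h>0$, depending on the population, such that
$$\log\frac{M(\alpha)}{\alpha}\ge\{1-o(1)\}\frac{z^2h^2}{24}-h-o(z^{-2})\quad\text{and}\quad h^2\ge\{4-o(1)\}\frac{z^2}{n}.\tag{6}$$
The number $h$ acts as a lattice span. The term $-h$ is the most that discreteness can do for the coverage, half through the bootstrap distribution and half through the sampling distribution. The term $z^2h^2/24$ is the cost of estimating $F$. The same fourth moment controls both terms, so a population cannot obtain the benefit without paying the cost.

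The bound carries over to a finite $m$ once $\alpha$ is replaced by $\alpha_m$.

**Theorem 2.** *i) Fix $\nu\in(0,\infty]$ and let $z_m=z_{\alpha_m/2}$. As $\alpha_m\to0$, uniformly in $(m,\alpha)$,*
$$\sup_{n\le\nu z_m^6}SCP_{C_{pe}}(n)\le\frac{m_u-m_l}{m+1}+\{\kappa(\nu)+o(1)\}\frac{\alpha_m}{z_m^2}.$$
*The constant $\kappa(\nu)$ cannot be reduced.*

*ii) There is an absolute constant $c>0$ such that $SCP_{C_{pe}}(n)\le1-c\alpha$ for all $n$, all $m$ and all $\alpha\in(0,1)$.*

## 4 The percentile bootstrap interval for a proportion

For Bernoulli data, $C_{pe}$ is the interval $C_{wa}$ of Wang, Yu and Zhang (2024), whose confidence coefficient is zero. The same model contains a population that is most favorable to the order shown in (3).

**Theorem 3.** *Let $F=Bino(1,1/2)$ and $\theta=1/2$, and fix $\eta>0$. As $\alpha\to0$, there are even sample sizes $n\sim4z^6/\eta^2$ for which both $Cover_{C_\infty}$ and $\liminf_{m\to\infty}Cover_{C_{pe}}$ are at least*
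$$1-\alpha+\Big\{\eta-\frac{\eta^2}{24}+o(1)\Big\}\frac{\alpha}{z^2}.$$

The choice $\eta=12$ attains (4), and $\eta$ just below 24 attains (5). Here $\theta$ is the mean of $F$. Thus Theorems 1 and 2 are unchanged if Definition 1 is restricted to pairs in which $\theta$ is the mean.

## 5 The percentile bootstrap intervals based on the median and other estimators

Coverage depends only on the side of $\theta$ on which each bootstrap estimate falls. The upper bounds therefore apply to estimators defined by a monotone estimating equation.

**Theorem 4.** *Let $\hat\theta$ be an estimator, and let $\psi$ be a function, possibly depending on $(n,\theta)$, with $P\{\psi(y_1)=0\}=0$. Suppose that, for all $y_1,\dots,y_n$ in a set of $F$-probability one,*
$$\sum_i\psi(y_i)>0\ \text{ implies }\ \hat\theta>\theta,\qquad\sum_i\psi(y_i)<0\ \text{ implies }\ \hat\theta<\theta.$$
*Then the upper bounds in Theorems 1 and 2 hold for the percentile intervals based on $\hat\theta$, uniformly in $(F,\theta,\hat\theta,\psi)$.*

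Three cases are covered immediately.

i) For the median interval $C_{pM}$ of Wang, Yu and Zhang (2024) and a regular pair, take $\psi(y)=\mathrm{sign}(y-\theta)$.

ii) For the $j$th order statistic and a regular pair, take $\psi(y)=(j-\frac12)/n-1(y\le\theta)$.

iii) For a ratio $\sum y_i/\sum y_i'$ of paired observations with $y'>0$ and $P(y=\theta y')=0$, take $\psi(y,y')=y-\theta y'$.

## 6 Discussion

The ceiling (4) is a special property of the percentile interval. Under normality, Wang, Yu and Zhang (2024) report nearly equal coverages for the percentile interval and for the parametric interval $C_{Nu}$ with unknown variance. Their suprema are very different. For $m=\infty$, $C_{Nu}$ is $\bar y\pm z\hat\sigma/\sqrt n$, where $\hat\sigma^2=\sum(y_i-\bar y)^2/n$. Let $y=\pm e^{bV}$, with a random sign and $V$ uniform on $[0,1]$. For fixed $n\ge2$ and $b\to\infty$, one observation dominates, and $\sqrt n|\bar y|/\hat\sigma\to\sqrt{n/(n-1)}$ in probability. So $C_{Nu}$ and the wider $t$-interval have SCP one whenever $z>\sqrt2$.

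The expansions are uniform in $n$ and $F$, but they are asymptotic in $\alpha$ and are not numerical approximations at $\alpha=0.05$. At that level, with $n=10$ and a fair coin, $C_\infty$ misses only when the number of successes is 0, 1, 9 or 10. Its coverage is then $1-22/1024=0.9785$.

We have not determined the best $c$ in Theorem 2. Nor have we determined whether the constant 3 decreases when $F$ is required to be continuous or $m_l$ is bounded.

## APPENDIX

The proofs use exponential tilting of the bootstrap distribution, as in Davison and Hinkley (1988). Moment conditions are avoided by passing to a sum whose terms are bounded above, a device from self-normalized large deviations (Shao, 1997). Lemma A2 is in the spirit of the Fourier inequalities of Prawitz (1972, 1973).

Write $x=y-\theta$ and $p_\pm=P(H_\pm<\alpha/2)$. To obtain uniformity, we work along an arbitrary sequence $\alpha\to0$ in which $n$ and the law of $x$ vary with $\alpha$, subject to $P(x=0)=0$. The upper bound in (3) is trivial when $M(\alpha)>2\alpha$. Until that bound is proved, we assume
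$$p_++p_-\le2\alpha.\tag{7}$$
We use $\alpha\le e^{-z^2/2}$ and
$$\log(\alpha/2)=-z^2/2-\log(z\sqrt{2\pi})+O(z^{-2}).\tag{8}$$

Define
$$\ell(v)=1-e^{-v},\qquad w(v)=\max\{-1,\min(v,1)\},\qquad f(v)=e^{-v}1(v\ge0),$$
and let $K_j(\lambda)=nE\,w(\lambda x)^j$ for $\lambda>0$. Let $r\in[1/2,2]$. Then $w(rv)=rw(v)$ for $|v|\le1/2$, and the two sides differ by $O(|r-1|)$ elsewhere. Hence
$$K_j(r\lambda)=r^jK_j(\lambda)+O\{|r-1|K_4(\lambda)\},\qquad j=1,\dots,4.\tag{9}$$

For any $\lambda>0$, put $v_i=\lambda x_i$ and $L=\sum\ell(v_i)$. Given the sample, let $S$ be the sum of $n$ independent draws from $v_1,\dots,v_n$ with probabilities $e^{-v_i}/(n-L)$. A change of measure gives
$$H_+=(1-L/n)^n\,E\{f(-S)\mid\underline y\}\le e^{-L}.\tag{10}$$

The first lemma shows that (7) itself supplies the moment conditions that are needed.

**Lemma A1.** *Under (7), for small $\alpha$ there is a $\lambda>0$ with $K_2(\lambda)=z^2$, $K_1(\lambda)=o(z^2)$ and $K_4(\lambda)=o(z^2)$.*

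*Proof.* If all $x_i$ have the same sign, then $H_+$ or $H_-$ is zero. So $2\alpha\ge2^{1-n}$, and $n\ge z^2/(2\log2)$. Thus $a_0=z^2/2+z^{3/2}$ is less than $n$ for small $\alpha$.

Let $k(v)=\exp(1-v\coth v)$, with $k(0)=1$, and let $g(v)=k(v)e^v$. Then $k$ is even, $k\le1$, $k(v)\sim e^{1-|v|}$ at infinity, and $0<g\le e$. Also
$$g\log g-g+1=1-kv/\sinh v.$$
The even function $N=k(\cosh v-1)-(g\log g-g+1)$ vanishes at zero, and differentiation gives
$$N'(v)=k(v)\,\frac{(\sinh v-v)(\sinh v\cosh v-v)}{\sinh^3v}.$$
This is positive for $v>0$ and is asymptotic to $v^3/9$ at zero. Hence $N\ge c_0w^4$ for an absolute constant $c_0>0$. It also follows that $k\cosh v=1+N+k(1-v/\sinh v)\ge1$.

With $v=\lambda x$, define
$$X=nE\{k(v)(\cosh v-1)\},\qquad Y=nE\{k(v)\sinh v\},\qquad\bar g=Ek(v)+(X+|Y|)/n.$$
The ratio $(X+|Y|)/\bar g$ is continuous in $\lambda$ and tends to 0 as $\lambda\to0$. It tends to $n$ as $\lambda\to\infty$, because $P(x=0)=0$. Choose $\lambda$ so that it equals $a_0$. Replacing $x$ by $-x$ if necessary, assume $Y\ge0$. Then $\bar g=Eg(v)\in[1,e]$ and $X\le ea_0$.

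Let $G$ be the law under which the $v_i$ are i.i.d. with density $g/\bar g$ relative to their original law, and let $J=\sum\log\{g(v_i)/\bar g\}$. Then
$$E_GL=n\{1-Ek(v)/\bar g\}=a_0.$$
Since $\bar g\log\bar g-\bar g+1\ge0$,
$$E_GJ\le\frac{nE(g\log g-g+1)}{\bar g}=\frac{X-nEN}{\bar g}\le a_0-\frac{Y+c_0K_4}{e}.$$

The functions $g\ell^2$ and $g\log^2g$ are $O(w^2)$, and $k(\cosh v-1)\asymp w^2$. So $L$ and $J$ have variances $O(X)=O(z^2)$ under $G$. By Chebyshev's inequality, with $G$-probability at least $1/2$ both are within $z^{3/2}/2$ of their means. On that event $H_+<\alpha/2$, by (8) and (10). Therefore
$$2e^{-z^2/2}\ge p_+\ge\tfrac12\exp\{-z^2/2-2z^{3/2}+(Y+c_0K_4)/e\},$$
which gives $Y+K_4=O(z^{3/2})$.

Now $K_2\asymp X\asymp z^2$, and $K_2^2\le nK_4$ shows that $z^2/n\to0$. Hence $\bar g\to1$ and $X\sim z^2/2$. We have $k(\cosh v-1)=w^2/2+O(w^4)$ and $k\sinh v=w+O(|w|^3)$. It follows that $K_2\sim z^2$ and $K_1=Y+O(\sqrt{K_2K_4})=o(z^2)$. By (9) and continuity, multiplying $\lambda$ by a factor $1+o(1)$ makes $K_2=z^2$ and preserves the other two conclusions. □

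From now on, fix this $\lambda$, and write $v=\lambda x$ and $K_j=K_j(\lambda)$. Put
$$\epsilon=K_4+z^{-2},\qquad\zeta=\sqrt\epsilon/z,\qquad\delta=\zeta^{1/3}.$$
Lemma A1 and the Cauchy–Schwarz inequality give
$$\zeta\to0,\qquad z^{-2}\le\zeta\le\epsilon=z^2\zeta^2,\qquad z^4/n\le K_4\le\epsilon,\qquad nE|w(v)|^3\le z^2\zeta.\tag{11}$$

Since $e^{\ell(v)}=1+v-v^3/6+v^4/24+O(|v|^5)$ near zero, the function
$$q(v)=e^{\ell(v)}-1-w(v)+w(v)^3/6$$
is $O(w^4)$. Put $R_\pm=nEq(\pm v)$ and $R=(R_++R_-)/2$.

The even part of $q$ is $e^{1-\cosh v}\cosh(\sinh v)-1$. It is asymptotic to $v^4/24$ at zero and tends to $e/2-1$ at infinity. It is positive for $v\ne0$, because $\log\cosh b>\sqrt{1+b^2}-1$ for $b\neq0$, as differentiation shows. Hence
$$R\asymp K_4,\qquad nE(v^4;|v|\le\delta)\le\{24+o(1)\}R.\tag{12}$$
Define $h>0$ by
$$\frac{z^2h^2}{24}=R+\frac{z^4}{8n}.\tag{13}$$
Then $h=O(\zeta)$ and $\epsilon=O(z^2h^2+z^{-2})$. The next lemma shows that this $h$ bounds every effect of discreteness.

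**Lemma A2.** *Let $S$ be the sum of $n$ independent copies of a variable $\xi$, and let $s\sim z$. Suppose a measure $\omega$, no larger than $n$ times the law of $\xi$, has moments $A_j=\int b^j\,\omega(db)$ that satisfy*
$$A_0=n\{1+o(\zeta)\},\quad A_1=O(z^2),\quad A_2=s^2\{1+o(\zeta)\},\quad A_4\le24R+o(\epsilon).\tag{14}$$
*Then*
$$Ef(\pm S)\le\frac{1}{s\sqrt{2\pi}}\Big\{1-\frac1{2z^2}+\frac h2+o(\zeta)\Big\}.\tag{15}$$
*If also $\mathrm{Var}\,S=s^2\{1+o(\zeta)\}$ and $nE|\xi|^3=O(z^2\zeta)$, then*
$$Ef(S-ES)\ge\frac{1}{s\sqrt{2\pi}}\Big\{1-\frac1{z^2}-\frac h2-o(\zeta)\Big\}.\tag{16}$$
*The remainders are uniform over any family on which those in the hypotheses are uniform.*

*Proof.* Let $W_j=(2n)^{-1}\iint(b-b')^j\,\omega(db)\,\omega(db')$. Note that $|A_3|\le\sqrt{A_2A_4}=O(z^2\zeta)$. By (11), (13) and (14),
$$W_2=\frac{A_0A_2-A_1^2}{n}=s^2\{1+o(\zeta)\},\qquad W_4=\frac{A_0A_4-4A_1A_3+3A_2^2}{n}\le z^2h^2+o(\epsilon).$$
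So we can choose $h_1=h+o(\zeta)$ with $h_1^2\ge W_4/W_2$ and $h_1\ge z^{-3}$.

The characteristic function $\phi$ of $S$ satisfies
$$-\log|\phi(t)|\ge\frac n2\big(1-|Ee^{it\xi}|^2\big)\ge\frac1{2n}\iint\{1-\cos t(b-b')\}\,\omega(db)\,\omega(db').$$
For $u\ge0$ let $\chi(u)=\frac12\prod_{j\ge1}\{1-u/(2\pi j)^2\}_+^2$. Each factor is nonnegative, nonincreasing and convex, so $\chi$ has the same properties. Moreover, $b^2\chi(b^2)$ equals $1-\cos b$ for $|b|\le2\pi$ and is zero otherwise. Jensen's inequality, for the probability measure proportional to $(b-b')^2\omega(db)\omega(db')$, gives
$$-\log|\phi(t)|\ge W_2t^2\chi(t^2h_1^2)=W_2\,\frac{1-\cos(th_1)}{h_1^2},\qquad|t|\le2\pi/h_1.$$
With $T=2\pi/h_1-1=O(z^3)$, it follows that
$$|\phi(t)|\le e^{-W_2(1-h_1^2)t^2/2}\ \text{ for }|t|\le1,\qquad|\phi(t)|\le e^{-W_2/3}\ \text{ for }1\le|t|\le T.\tag{17}$$

We use the following result of Graham and Vaaler (1981). For each $\gamma>0$ there are continuous integrable functions $f_-\le f\le f_+$ whose transforms $\int e^{-itb}f_\pm(b)\,db$ vanish for $|t|\ge2\pi/\gamma$, and
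$$\int f_+=\frac{\gamma}{1-e^{-\gamma}},\qquad\int f_-=\frac{\gamma}{e^\gamma-1}.$$
Take $\gamma=2\pi/T$, so that $\|f_\pm-f\|_1=h/2+o(\zeta)$. The transform of $f$ has modulus $(1+t^2)^{-1/2}\le1-t^2/2+t^4$. By Fourier inversion,
$$Ef(\pm S)\le Ef_+(\pm S)\le\frac1{2\pi}\int_{-T}^T\Big\{1-\frac{t^2}2+t^4+\frac h2+o(\zeta)\Big\}|\phi(t)|\,dt.$$
Together with (17), this proves (15).

For (16), let $\sigma^2=\mathrm{Var}\,S$, $Z\sim N(0,\sigma^2)$ and $\beta=nE|\xi-E\xi|^3=O(z^2\zeta)$. The characteristic functions of $S-ES$ and $Z$ differ by at most $16\beta|t|^3e^{-\sigma^2t^2/3}$ for $|t|\le\sigma^2/(4\beta)$ (Petrov, 1975, Chapter V, Lemma 1). This range contains $[-1,1]$. Using (17) on the rest of $[-T,T]$, we obtain
$$Ef_-(S-ES)=Ef_-(Z)+O(\zeta/z^2).$$
Finally,
$$\sigma\sqrt{2\pi}\,Ef_-(Z)\ge\int_0^\infty e^{-b}\Big(1-\frac{b^2}{2\sigma^2}\Big)db-\|f-f_-\|_1=1-\frac1{\sigma^2}-\frac h2-o(\zeta).$$
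Since $f\ge f_-$, (16) follows. □

**Lemma A3.** *Let $\Gamma=K_1-K_3/6$ and $\Delta=K_1-K_3/2$. Then*
$$\log\frac{p_+}{\alpha/2}\ge\Gamma+\frac{\Delta(1-\Gamma/2)}{z^2}+R_++\frac{z^4}{8n}-h-o\Big(\epsilon+\frac{\Gamma^2}{z^2}\Big).$$

*Proof.* i) *Rescaling.* Let $r=1+(1-K_3/6)/z^2=1+O(\zeta)$. Put $\tilde v=rv$ and $L=\sum\ell(\tilde v_i)$. By (9), $\tilde K_j=K_j(r\lambda)$ equals $r^jK_j+O(\zeta\epsilon)$. Let
$$s^2=\tilde K_2=z^2\{1+O(\zeta)\},\qquad\Lambda(\tau)=n\log Ee^{\tau\ell(\tilde v)}.$$
For $\tau\in[1/2,2]$ and $0\le j\le3$, the functions $\ell^je^{\tau\ell}$ are bounded. Hence the following expansions hold on the whole real line:
$$\begin{aligned}e^{\tau\ell}&=1+\tau w+O(w^2),&\ell e^{\ell}&=w+w^2/2-w^3/3+O(w^4),\\ \ell^2e^{\tau\ell}&=w^2+(\tau-1)w^3+O(w^4),\qquad&|\ell|^3e^{\tau\ell}&=O(|w|^3).\end{aligned}\tag{18}$$
In particular, $Ee^{\tau\ell(\tilde v)}=1+O(\zeta^2)$.

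Since $vq'(v)=O(w^4)$ for $|v|\ne1$, we have $nEq(\tilde v)=R_++o(\epsilon)$. The quantity $n\{Ee^{\ell(\tilde v)}-1\}=\tilde K_1-\tilde K_3/6+nEq(\tilde v)$ is $o(z^2)$, so it differs from $\Lambda(1)$ by $o(z^4/n)=o(\epsilon)$. With (11) and (18), this gives
$$\Lambda(1)=\Gamma+(r-1)\Delta+R_++o(\epsilon),\tag{19}$$
$$\Lambda'(1)=\tilde K_1+\tilde K_2/2-\tilde K_3/3+O(\epsilon)=z^2/2+1+\Delta+o(z^2\zeta),$$
$$\Lambda''(\tau)=s^2+(\tau-1)\tilde K_3+O(\epsilon)=z^2\{1+o(1)\}.\tag{20}$$

ii) *Tilting the population.* Let $a$ satisfy $|a-z^2/2|\le z^2\zeta^{3/2}$. All estimates below are uniform in such $a$. The number
$$d=a-\Lambda'(1)=-1-\Delta+o(z^2\zeta)$$
is $o(z^2)$. By (20), there is a $\tau=1+\{1+o(1)\}d/z^2$ with $\Lambda'(\tau)=a$, and
$$\Lambda(\tau)-\tau a=\Lambda(1)-a-\{1+o(1)\}d^2/(2z^2).$$
Since $(1+d^2+\Delta^2)/z^2=O(\epsilon+\Gamma^2/z^2)$,
$$\Lambda(\tau)-\tau a-\log\tau=\Lambda(1)-a+\frac{1-\Delta^2}{2z^2}+o\Big(\epsilon+\frac{\Gamma^2}{z^2}\Big).\tag{21}$$
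Let $Q$ be the law of the sample with density $e^{\tau L-\Lambda(\tau)}$. Under $Q$ the observations are i.i.d., and $E_QL=a$.

iii) *The small observations.* For $j=0,1,2$, we bound the contribution of $|v|>\delta$ to $nE|w(v)|^j$ by
$$z^2/\delta^2\le n\zeta^{4/3},\qquad K_4/\delta^3\le z^2\zeta,\qquad K_4/\delta^2\le z^2\zeta^{4/3},$$
respectively. With (12), this shows that the numbers $nE(\tilde v^j;|v|\le\delta)$ satisfy (14).

iv) *The bootstrap tail.* Let $\omega$ put mass $e^{-\tilde v_i}$ at each $\tilde v_i$ for which $|v_i|\le\delta$. When $L\ge0$, this measure is at most $n$ times the resampling law in (10), taken with $r\lambda$ in place of $\lambda$.

The moments $A_j$ of $\omega$ are sums of i.i.d. terms. On $|v|\le\delta$ we have $e^{\tau\ell(\tilde v)-\tilde v}=1+(\tau-1)\tilde v+O(v^2)$, and $\tau\to1$. By step iii) and (11), the means $E_QA_j$ satisfy (14).

The terms of $A_j$ are $O(\delta^j)$. The table gives the variances under $Q$, a permitted deviation, and a lower bound for the order of the exponent in Bernstein's inequality. The last row uses (11).

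| | $A_0$ | $A_1$ | $A_2$ | $A_4$ |
|---|---|---|---|---|
| variance | $O(n)$ | $O(z^2)$ | $O(\epsilon)$ | $O(\delta^4\epsilon)$ |
| deviation | $z^{-1/4}n\zeta$ | $z^{7/4}$ | $z^{7/4}\zeta$ | $z^{-1/4}\epsilon$ |
| exponent | $z^{3/2}$ | $z^{3/2}$ | $z^{13/12}$ | $z^{1/6}$ |

Thus (14) holds uniformly on an event $\mathcal E$ with $Q(\mathcal E^c)=o(\zeta/z)$. By (10) and (15), on $\mathcal E\cap\{L\ge a\}$,
$$\log H_+\le-a-\frac{a^2}{2n}-\log(s\sqrt{2\pi})-\frac1{2z^2}+\frac h2+o(\zeta).$$
The remainder can be taken to be nonrandom and free of $a$. Choose $a>0$ so that the right side equals $\log(\alpha/2)-\zeta^2$. By (8) and (11), $a=z^2/2+O(\epsilon)$, which lies in the permitted range. Then $H_+<\alpha/2$ on $\mathcal E\cap\{L\ge a\}$, and
$$-a-\log(s\sqrt{2\pi})=\log\frac\alpha2+\frac{z^4}{8n}+\frac1{2z^2}-\frac h2+o(\epsilon).\tag{22}$$

v) *The sampling tail.* Since $f\le1$,
$$p_+\ge P(\mathcal E,\,L\ge a)\ge e^{\Lambda(\tau)-\tau a}\big[E_Qf\{\tau(L-a)\}-Q(\mathcal E^c)\big].$$
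Apply (16) under $Q$ to $\xi=\tau\ell(\tilde v)$, with $\tau s$ in place of $s$ and $\omega(\cdot)=nQ(\xi\in\cdot\,,\,|v|\le\delta)$. Condition (14) follows from step iii), (11) and (18), because $\tau\to1$ and $\delta\to0$. The variance condition follows from (20), and the third moment condition from (11) and (18). Therefore
$$\log p_+\ge\Lambda(\tau)-\tau a-\log(\tau s\sqrt{2\pi})-\frac1{z^2}-\frac h2-o(\zeta).$$
Substitute (21), (22) and (19). The terms in $z^{-2}$ that do not involve $\Delta$ cancel. The remaining ones are
$$(r-1)\Delta-\frac{\Delta^2}{2z^2}=\frac{\Delta(1-\Gamma/2)}{z^2}.\qquad\square$$

*Proof of Theorem 1.* Apply Lemma A3 to $x$ and to $-x$. The reflection changes the signs of $\Gamma$ and $\Delta$, exchanges $R_+$ and $R_-$, and leaves $h$ unchanged. Put
$$D=\Gamma+\Delta/z^2+(R_+-R_-)/2.$$
Adding the bounds for $p_+$ and $p_-$ and using (13), we obtain
$$\log\frac{M(\alpha)}\alpha\ge\log\cosh D-\frac{\Delta\Gamma}{2z^2}+\frac{z^2h^2}{24}-h-o\Big(\epsilon+\frac{\Gamma^2}{z^2}\Big).$$

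By (11), $D=(1+z^{-2})\Gamma+O(\epsilon)=o(z^2)$. Since $\log\cosh D\asymp\min(D^2,|D|)$,
$$\frac{\Gamma^2}{z^2}=O\Big(\frac{D^2+\epsilon^2}{z^2}\Big)=o(\log\cosh D+\epsilon).$$
Consequently,
$$\frac{|\Delta\Gamma|}{z^2}\le\frac{\Gamma^2}{z^2}+\frac{|\Gamma|}{z}\sqrt\epsilon=o(\log\cosh D+\epsilon).$$
As $\log\cosh D\ge0$ and $\epsilon=O(z^2h^2+z^{-2})$, the first inequality in (6) follows.

Step iii) above gives $nE(v^2;|v|\le\delta)\sim z^2$. By (12) and the Cauchy–Schwarz inequality, $24R\ge\{1-o(1)\}z^4/n$. With (13), this proves the second inequality in (6).

Now put $\eta=z^2h$. For $n\le\nu z^6$, (6) gives
$$z^2\log\frac{M(\alpha)}{\alpha}\ge\{1-o(1)\}\frac{\eta^2}{24}-\eta-o(1),\qquad\eta\ge\frac2{\sqrt\nu}-o(1).$$
Hence $M(\alpha)/\alpha\ge1-\{\kappa(\nu)+o(1)\}/z^2$. The sequence was arbitrary, so (1) gives the upper bound in (3).

The lower bound follows from Theorem 3, proved independently below, by taking the supremum over $\eta>2/\sqrt\nu$. □

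*Proof of Theorem 2.* Let $U'\sim Beta(m_l+1,m_u)$, the size-biased version of $U$. By (2),
$$1-Cover_{C_{pe}}=\alpha_m\,E\frac{M(2U')}{2U'}.$$
Put $b=\log^2(1/\alpha_m)$. Since $E(2U')\le2\alpha_m$, we have $P(2U'>b\alpha_m)\le2/b$. Also
$$P(2U'<\alpha_m/b)=E(2U;\,2U<\alpha_m/b)/\alpha_m\le1/b.$$
Outside these two events, $z_{U'}\sim z_m$ uniformly. There, Theorem 1 and the continuity of $\kappa$ give
$$M(2U')/(2U')\ge1-\{\kappa(\nu)+o(1)\}/z_m^2.$$
Since $3/b=o(z_m^{-2})$, the bound in i) follows. Its sharpness follows from Theorem 3, with $m$ growing fast enough as $\alpha\to0$.

For ii), Theorem 1 gives an absolute $a_1\in(0,1)$ such that $M(a)\ge a/2$ for $a\le a_1$. As $M$ is nondecreasing, $M(a)\ge a_1a/4$ on $(0,2)$. Now use (2) and $\alpha_m\ge\alpha/2$. □

*Proof of Theorem 3.* Put $j=[z^4/\eta]$, and let $n$ range over the even integers in $[2z^6/\eta^2,\,8z^6/\eta^2]$. In this proof, set
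$$\rho=2j/n,\qquad h=\log\frac{1+\rho}{1-\rho},\qquad s^2=nh^2/4.$$
Then $h\asymp\rho\asymp z^{-2}$ and $s\asymp z$.

Let $H_n$ be the value of $H_+$ when the sample has $n/2+j$ successes. Let $P_n$ be the probability of more than $n/2+j$ successes. Writing $p_B(\cdot,n,p)$ for the binomial mass function, we have
$$H_n=(1-\rho^2)^{n/2}\sum_{i\ge0}e^{-hi}p_B\Big(\frac n2+i,n,\frac12\Big),$$
$$P_n=e^{-nI}\sum_{i\ge1}e^{-hi}p_B\Big(\frac n2+j+i,n,\frac{1+\rho}2\Big),$$
where
$$I=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho)=\rho^2/2+\rho^4/12+O(\rho^6).$$

The de Moivre–Laplace approximation to $p_B$ has error $O(1/n)$, uniformly in its first argument and in $p\in[1/4,3/4]$. Hence the two sums equal
$$\frac{1}{s\sqrt{2\pi}}\Big\{1-\frac1{s^2}\pm\frac h2+O(z^{-3})\Big\},$$
with the plus sign for the first. It follows that
$$\log(P_n/H_n)=n\rho^4/6-h+O(z^{-3}).\tag{23}$$

The same formulas show that $\log H_n=-2j^2/n+O(\log z)$, and that $\log H_n$ changes by $O(z^{-3})$ between consecutive even $n$. So $H_n$ is below $\alpha/2$ at the start of the range and above it at the end. Take the first $n$ with $H_n>\alpha/2$. Then
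$$H_n=\frac\alpha2\{1+O(z^{-3})\},\qquad n\sim\frac{4z^6}{\eta^2},\qquad h\sim2\rho\sim\frac\eta{z^2}.$$

The value of $H_+$ decreases with the number of successes. By symmetry, both $H_+$ and $H_-$ exceed $\alpha/2$ whenever this number is within $j$ of $n/2$. On that event $C_\infty$ covers $1/2$, and $C_{pe}$ does so with conditional probability tending to one as $m\to\infty$. By (23), the complementary event has probability
$$2P_n=\alpha\Big[1-\frac{\eta-\eta^2/24+o(1)}{z^2}\Big].\qquad\square$$

*Proof of Theorem 4.* Compute $H_\pm$ from the observations $\psi(y_i)$ with target zero. This pair is regular. By hypothesis, the bootstrap probabilities of $\hat\theta\le\theta$ and $\hat\theta\ge\theta$ are at most $H_+$ and $H_-$, respectively. The derivations of (1) and (2) apply to any estimator. Hence each interval based on $\hat\theta$ has coverage no larger than the corresponding interval based on the mean of the $\psi(y_i)$. □
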